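# The Computational Value of a Reference Expert in Learning-to-Defer with Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

Reference-conditional classification predicts each action's error separately on records where a reference expert succeeds and fails. Montreuil et al. (2026a) proposed it to reduce estimation variance. We determine how much computation it can save when its probabilities have linear logits with polynomially bounded weights in dimension $d$. In this model, gradient descent on the reference-conditional loss takes polynomial time. We compare it with all statistical query learners that examine one action's outcome at a time. These include approximate-gradient training of augmented, product, and decoupled surrogates with any architecture. At a small fixed regret, their optimal complexity is $\exp((\log d)^{2+o(1)})$. The lower bound needs only one expert, one advice source, and regret $10^{-3}$. The upper bound is a distribution-free algorithm that remains quasi-polynomial at inverse-polynomial regret.

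## 1 Introduction

A system that buys advice for an expert must learn where that advice helps. A training record shows whether the expert was correct with advice and whether it was correct without it. The optimal decision depends only on the two marginal error probabilities, and most deferral surrogates accordingly use the outcomes in separate terms. A record also shows how the outcomes are paired.

Montreuil et al. (2026a) use this pairing in *reference-conditional classification*. They prove variance reductions when advice is missing or conditional error rates are shared across inputs. They also note that, with complete observations and freely fitted probabilities, their method and augmented training make identical cost comparisons. This leaves open how large the advantage can be when observations are complete and conditional rates depend on the input.

We study this question for linear logits. Conditioning on the reference turns training into a collection of logistic regressions. Without the pairing, each action's error probability is a mixture of two logistic functions. We bound the cost of learning from these mixtures from both sides. Already at a fixed regret, the reference saves a quasi-polynomial factor, and a general algorithm shows that it cannot save substantially more.

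**Contributions.** **(i)** We prove that learners using one outcome per query need complexity $\exp(\Omega((\log d/\log\log d)^2))$ to reach regret $10^{-3}$. **(ii)** We show that reference-conditional training solves the same problems in polynomial time. **(iii)** We give an algorithm using one outcome per query with complexity $\exp(O((\log d\,\log\log d)^2))$ for a fixed regret and number of actions. Its complexity is $\exp(O(\log^4 d))$ when the number of actions and the inverse regret are polynomial.

## 2 Related Work

Augmented and one-vs-all surrogates are standard in learning-to-defer (Mozannar & Sontag, 2020; Verma et al., 2023). Montreuil et al. (2026b) analyze their gradients and propose a decoupled alternative. Our lower bound covers all three through the statistical query model (Kearns, 1998; Feldman et al., 2017). The reference outcome is a form of privileged information (Vapnik & Vashist, 2009). Supervising many intermediate steps can make hard problems tractable (Wies et al., 2023). Here the additional supervision is one bit.

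Kernel methods learn sigmoid networks under arbitrary input laws in time exponential in the weight norm (Shalev-Shwartz et al., 2011; Goel & Klivans, 2019). Our algorithm makes this dependence quasi-polynomial for two-component mixtures. Algorithms for intersections and other functions of halfspaces (Klivans & Servedio, 2008; Alman et al., 2026) assume deterministic labels. We use rational approximation of the sign function (Newman, 1964; Beigel et al., 1995) and multicalibration (Hébert-Johnson et al., 2018).

Daniely & Vardi (2021) prove hardness for networks of growing width. Diakonikolas et al. (2025) prove a quasi-polynomial bound for two halfspaces that is restricted to correlational queries. We use hidden directions (Diakonikolas et al., 2017) and borrow the periodic input law, monomial features, and uninformative outer region from lower bounds for Massart noise (Diakonikolas & Kane, 2022; Nasser & Tiegel, 2022). Nasser and Tiegel's regression function is a mixture of two threshold rules. However, its oppositely labeled regions are superpolynomially close, so logistic heads would need superpolynomial weights. We instead prove a weighted variant of the degree bounds for intersections of halfspaces (Minsky & Papert, 1969; O'Donnell & Servedio, 2010; Sherstov, 2013).

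## 3 Preliminaries

An input $X$ has label $Y$. An *action* $i\in[N]$, with $N\ge2$, is a fixed expert together with one advice source or no advice. It has a known fee and an error indicator $Z_i\in\{0,1\}$. Write $v_i(x)=\Pr(Z_i=1\mid X=x)$, and let $\bar c_i(x)$ be $v_i(x)$ plus the fee. The regret of a policy $\pi$ is
$$
\operatorname{Reg}(\pi)=\mathbb E\big[\bar c_{\pi(X)}(X)-\min_i\bar c_i(X)\big].
$$

**Reference-conditional classification.** Fix a no-advice action $i_0$ and put $E=Z_{i_0}$. Let $\sigma(t)=1/(1+e^{-t})$ and $\phi(t,z)=\log(1+e^t)-tz$. With unit reference weight, the reference-conditional loss is
$$
\Phi_{\rm RC}=\phi(g(X),E)+\frac1N\sum_{i\ne i_0}\phi(h_{i,E}(X),Z_i).
$$
The estimates are $\widehat v_{i_0}=\sigma(g)$ and $\widehat v_i=(1-\sigma(g))\sigma(h_{i,0})+\sigma(g)\sigma(h_{i,1})$. The policy $\widehat\pi$ minimizes estimated error plus fee. We use the following case of the published consistency bound.

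**Theorem 1** (Montreuil et al., 2026a, Section 4.3). *For measurable finite logits with finite risk,*
$$
\operatorname{Reg}(\widehat\pi)\le\sqrt{N\big(\mathbb E\Phi_{\rm RC}-\inf\mathbb E\Phi_{\rm RC}\big)},
$$
*where the infimum is over all measurable finite logits.*

## 4 The Value of a Reference

### 4.1 Model and Access to Data

**Definition 1** (Linear reference model). For $W\ge1$, the class $\mathcal M(d,W,N)$ contains the $N$-action problems in which $X\in[-1,1]^d$ has an arbitrary law and
$$
\Pr(E=1\mid X=x)=\sigma(\langle w_0,x\rangle),\qquad
\Pr(Z_i=1\mid X=x,E=e)=\sigma(\langle w_{i,e},x\rangle)
$$
for $i\ne i_0$ and $e\in\{0,1\}$. Every weight vector has $\ell_1$ norm at most $W$.

Writing $p=v_{i_0}$, the marginal error probabilities are
$$
v_i(x)=(1-p(x))\,\sigma(\langle w_{i,0},x\rangle)+p(x)\,\sigma(\langle w_{i,1},x\rangle).\tag{1}
$$

**Definition 2** (Marginal learner). A *marginal query* is a $[-1,1]$-valued function of $(X,Y)$, or of $(X,Z_i)$ for one action $i$. A marginal learner of complexity $T$ adaptively makes at most $T$ such queries and receives each expectation within $1/T$. It may randomize, use unlimited computation, and return any policy. Let $T^\star(d,W,N,\varepsilon)$ be the least integer $T$ for which some learner has expected regret at most $\varepsilon$ on all of $\mathcal M(d,W,N)$, for all valid answers.

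Call a surrogate *action-separable* if it has the form $\Phi_0(s;X,Y)+\sum_i\Phi_i(s;X,Z_i)$. The augmented and product surrogates of Montreuil et al. (2026a) have this form, as do the one-vs-all and decoupled surrogates. Suppose the score model $s$ has $P$ parameters and each term's partial derivatives are bounded by $G$. Then $(N+1)P$ marginal queries give a population gradient with coordinatewise error $(N+1)G/T$.

### 4.2 Limitations of Action-Separable Training

**Theorem 2** (Lower bound at constant regret). *There is an absolute constant $c>0$ such that, for all sufficiently large $d$,*
$$
T^\star(d,d,2,10^{-3})\ \ge\ \exp\!\Big(c\Big(\frac{\log d}{\log\log d}\Big)^{2}\Big).
$$
*The hard problems have binary labels, zero fees, one source, and one expert that is Bayes optimal without advice.*

The proof is in Appendix A. Consider training an action-separable surrogate with polynomially bounded model size, derivatives, number of steps, and inverse gradient accuracy. For some problem and some admissible gradient errors, its expected regret exceeds $10^{-3}$.

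To see the mechanism, take $p=1/3$ and conditional logits $-a$ and $-b$. The error probability $v$ under advice satisfies
$$
1-3v=\tanh(a/2)-\sigma(-b).\tag{2}
$$
When $a\gg0$ and $b\ll0$, advice almost never changes the answer and (2) is nearly zero. We use such inputs to conceal the input law. When $|a|\le1$ and $|b|$ is large, advice helps essentially when both coordinates are positive. This pattern can be made orthogonal to low-degree polynomials. The main difficulty is keeping the regret constant, because the gain vanishes as $a\to0$. Lemma A.1 supplies a distribution with both properties.

### 4.3 Reference-Conditional Training

Each partial derivative of $\Phi_{\rm RC}$ depends only on $(X,E,Z_i)$ for one action. Allowing the bit $E$ in a query removes the lower bound.

**Proposition 3** (Polynomial training). *Let $0<\varepsilon<1$. On $\mathcal M(d,W,N)$, averaged projected gradient descent on $\Phi_{\rm RC}$ with linear logits has regret at most $\varepsilon$ after $O(N^5dW^2/\varepsilon^4)$ steps. This holds for arbitrary coordinatewise gradient errors of size at most $\varepsilon^2/(8N^2W)$. The same step count gives expected regret at most $\varepsilon$ for stochastic gradient descent with one fresh record and one uniformly acquired, importance-weighted source per step.*

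The proof is a standard convexity argument, given in Appendix B.

### 4.4 Learning from Marginal Outcomes

The next result limits any separation of this kind.

**Theorem 4** (Quasi-polynomial marginal learning). *Let $0<\varepsilon<1$ and $L=\log(3dWN/\varepsilon)$. For an absolute constant $C$,*
$$
T^\star(d,W,N,\varepsilon)\le\exp\!\big(CL^2\log^2(LN/\varepsilon)\big).
$$
*The learner's running time obeys the same bound, and its estimates satisfy $\sum_i\mathbb E|\widehat v_i-v_i|\le\varepsilon$.*

The proof is in Appendix C. For $f(a,b)=(1-p)\sigma(a)+p\sigma(b)-\theta$, we construct a polynomial $Q$ with $fQ\ge|f|-\varepsilon$ on $[-W,W]^2$. Its degree is nearly logarithmic in $W$ at fixed accuracy. Any substantial residual therefore correlates with a low-degree monomial.

Clearing denominators in a rational approximation does not suffice for this construction. Inputs can lie arbitrarily close to the curve $f=0$, where a large denominator magnifies small sign errors. We control these errors by treating the curve's two asymptotes separately.

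**Corollary 5** (Complexity at fixed regret). *For every fixed $\varepsilon\in(0,10^{-3}]$,*
$$
T^\star(d,d,2,\varepsilon)=\exp\!\big((\log d)^{2+o(1)}\big).
$$

**Shared conditional rates.** If the conditional rates do not depend on the input, the same algorithm needs only constant monomials and runs in polynomial time (Appendix C.2). The computational gain thus arises outside the shared-rate model in which Montreuil et al. (2026a) prove their full-observation variance reduction.

## 5 Conclusion

In the linear reference model, pairing each outcome with one reference bit reduces the complexity at fixed regret from $\exp((\log d)^{2+o(1)})$ to polynomial. The bounds leave a gap of powers of $\log\log d$ in the exponent. At inverse-polynomial regret, the power of $\log d$ lies between two and four.

The lower bound is asymptotic and concerns approximate queries. It does not cover methods that inspect raw advice or couple outcomes in their loss. It also does not cover high-precision gradients on small batches, which can simulate general sample-based algorithms (Abbe et al., 2021).

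# Appendix

Appendix A proves the lower bound, Appendix B analyzes reference-conditional training, and Appendix C constructs the marginal learner. Implied constants are absolute, and auxiliary symbols are local to their subsection unless reused explicitly.

The *coefficient norm* of a polynomial is the sum of its absolute coefficients. We use the following standard consequence of Legendre expansion.

**Norm equivalence.** For polynomials of degree at most $n$ in one or two variables, the coefficient norm and the supremum and $L^2$ norms on a fixed box agree up to factors $e^{O(n)}$.

## A Lower Bound for Marginal Learners

### A.1 A distribution with constant signal and vanishing moments

Define $\chi(a,b)=a$ for $b>0$ and $\chi(a,b)=-1$ for $b<0$.

**Lemma A.1.** *There is an absolute $C$ such that, for every integer $r\ge3$, some finitely supported probability measure $\nu$ on $\{r^{-Cr}\le|a|,|b|\le1\}$ satisfies*
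$$
\nu(b<0)\ge\tfrac19,\qquad \int\chi Q\,d\nu=0
$$
*for every polynomial $Q$ of degree at most $r$ in each variable.*

*Proof.* Let $\Lambda$ be a large absolute constant, put $b_0=e^{-\Lambda r}$, and define
$$
\mathcal R=\{e^{-r-1}\le|a|\le1,\quad b_0\le|b|\le r^{3\Lambda r}\}.
$$
It suffices to construct $\nu$ on $\mathcal R$ and rescale $b$. Write $Q=\sum_{s,j}Q_{sj}a^sb^j=\sum_jq_j(a)b^j$. We first prove that
$$
\chi Q\ge-1\text{ on }\mathcal R\quad\Longrightarrow\quad|Q(1,-b_0)|\le8.\tag{3}
$$

**Choosing a dominant monomial.** Assume $Q\ne0$. With $0\log0=0$, set
$$
G(s,j)=\frac{j(r-s)^2}{2r}+\Lambda rj\log j,\qquad M=\max_{s,j}|Q_{sj}|e^{G(s,j)}.
$$
Suppose the maximum is attained at $(s,j)$ with $j\ge1$. We show that $M\le1$.

Define $(\log a_*,\log b_*)=\nabla G(s,j)$, so that $a_*\in[e^{-r},1]$ and $b_*\in[1,r^{3\Lambda r}]$. For another index $(s',j')$, put $l=s'-s$ and $k=j'-j$. Direct calculation gives
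$$
\begin{aligned}
\Delta(s',j')&:=G(s',j')-G(s,j)-\nabla G(s,j)\cdot(l,k)\\
&=\frac{j'l^2}{2r}-\frac{(r-s)kl}{r}+\Lambda r\Big(j'\log\frac{j'}j-k\Big).
\end{aligned}
$$
Let $V=|Q_{sj}|a_*^sb_*^j$. Since $G(0,0)=0$ and $(s,j)$ is a maximizer,
$$
V=Me^{\Delta(0,0)},\qquad |Q_{s'j'}|a_*^{s'}b_*^{j'}\le Ve^{-\Delta(s',j')}.\tag{4}
$$

**Bounding the other powers of $b$.** Put $\beta=r/j\ge1$. For $k\ne0$, let $z=rk^2/\max(j,j')$. Since $\max(j,j')\le2j|k|$, we have $z\ge\beta|k|/2$. Taylor's theorem bounds the last term of $\Delta$ below by $\Lambda z/2$. Moreover,
$$
2|kl|\le\frac{j'l^2}{4r}+8z.
$$
For $j'\ge j/2$, this is the arithmetic–geometric mean inequality. For $j'<j/2$, it follows from $|l|\le r$ and $|k|\ge j/2$. Therefore
$$
\Delta(s',j')-|l|\ge\frac{j'l^2}{4r}+(\Lambda/2-8)z.\tag{5}
$$
If $j'\ge1$, then $r/j'\le2z$, so $\sum_le^{-j'l^2/(4r)}\le1+\sqrt{8\pi z}\le e^{4z}$. If $j'=0$, this sum has $r+1\le e^{4z}$ terms. For large $\Lambda$, it follows that
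$$
\sum_{j'\ne j}\sum_{s'}e^{-\Delta(s',j')+|l|}
\le\sum_{k\ne0}e^{-(\Lambda/2-12)\beta|k|/2}\le e^{-\Lambda\beta/5}.\tag{6}
$$

**Bounding the selected power from below.** Write
$$
q_j\big((-1)^ja_*e^u\big)\,b_*^j=Ve^{su}H(u),\qquad H(u)=\sum_lc_le^{lu}.
$$
By (4), $|c_0|=1$ and $|c_l|\le e^{-l^2/(2\beta)}$. Hence $|H|\le e^{15\beta}$ on the complex disc $|u|\le5$. The average of $H$ on $[-\pi\mathrm i,\pi\mathrm i]$ is $c_0$, so $|H(u_0)|\ge1$ at some point of that segment.

Slit the disc along $\mathcal I=[-1,-1/2]$. The two-constants theorem (Ransford, 1995, Section 4.3) gives
$$
|H(u_0)|\le\big(\max_{\mathcal I}|H|\big)^{\omega}e^{15\beta(1-\omega)},
$$
where $\omega$ is the harmonic measure of the slit at $u_0$. By compactness of the segment, $\omega$ exceeds a positive absolute constant. Thus $|H(u)|\ge e^{-C_1\beta}$ for some $u\in\mathcal I$, with $C_1$ independent of $\Lambda$.

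**Using the sign constraints.** Put $a=(-1)^ja_*e^u$ and $B=q_j(a)b_*^j$. For large $\Lambda$, (4) and (6) give
$$
|Q(a,\pm b_*)-(\pm1)^jB|\le|B|/2,\qquad |B|\ge Ve^{-(1+C_1)r}.
$$
If $j$ is even, $Q$ has the same sign at these two points and $\chi$ has opposite signs. If $j$ is odd, $Q$ has opposite signs and $\chi$ is negative at both. In either case, $\chi Q\le-|aB|/2$ at one of them.

Hence $|aB|\le2$ and $V\le2e^{(2+C_1)r+1}$. By (5), $\Delta(0,0)\ge(\Lambda/2-8)r$. Equation (4) now gives $M\le1$ for large $\Lambda$.

**Completing the polynomial bound.** Let $m_0=\max_{[1/2,1]}|q_0|$. If the maximizer instead has $j=0$, norm equivalence gives $M\le e^{O(r)}m_0$. In both cases $M\le1+e^{O(r)}m_0$. Since $G\ge0$ at integer indices, for $a\in[1/2,1]$ and large $\Lambda$,
$$
|Q(a,\pm b_0)-q_0(a)|\le2(r+1)Mb_0\le(1+m_0)/2.
$$
The constraints give $Q(a,b_0)\ge-2$ and $Q(a,-b_0)\le1$. Thus $m_0\le2+(1+m_0)/2$, so $m_0\le5$. This proves (3).

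**Passing to a measure.** Let $\mathbf m(z)$ be the vector of monomials at a point $z$, and put $z_0=(1,-b_0)$. By (3) and the separation theorem, $\mathbf m(z_0)/8$ belongs to the compact convex hull of $\{0\}\cup\{\chi(z)\mathbf m(z):z\in\mathcal R\}$. It therefore equals $\int\chi\mathbf m\,d\nu'$ for a finitely supported nonnegative measure $\nu'$ of mass at most one. Since $\chi(z_0)=-1$, normalizing $\nu'+\delta_{z_0}/8$ gives the required measure. ∎

### A.2 Hiding a two-dimensional projection

Let $\gamma_s$ denote the density of $\mathcal N(0,sI_2)$.

**Lemma A.2.** *Let $u$ be uniform on $\{\pm1\}^m$, and let $S\in\mathbb R^{2\times m}$ have independent standard normal entries. For $|\varphi|\le1$ and bounded measurable $H:\mathbb R^2\to\mathbb R$,*
$$
\mathbb E_S\big(\mathbb E_u[\varphi(u)H(Su)]\big)^2\le\|H*\gamma_{m/2}\|_\infty^2+2e^{-m/8}\|H\|_\infty^2.
$$

*Proof.* Expand the square with an independent copy $u'$. By Hoeffding's inequality, $|\langle u,u'\rangle|\le m/2$ except with probability at most $2e^{-m/8}$. For such a pair, $(Su,Su')$ has covariance at least $(m/2)I_4$. It is therefore distributed as a Gaussian vector plus independent $\mathcal N(0,(m/2)I_4)$ noise. Averaging over that noise gives $|\mathbb E_S[H(Su)H(Su')]|\le\|H*\gamma_{m/2}\|_\infty^2$. ∎

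### A.3 Proof of Theorem 2

Let $r$ be sufficiently large, put $m=r^2$, and take $\nu$ from Lemma A.1.

**Defining the logits.** Call the integers $-r,\dots,r$ *nodes*, and let $\mathcal B=\{-r,\dots,r\}^2$. Define the polynomials
$$
\Pi(s)=\prod_{k=-r}^r(s-k),\qquad I(s)=\sum_{k=-r}^r\frac{\Pi(s)^2}{(s-k)\Pi'(k)^2}.
$$
They have degree at most $4r+1$ and coefficient norm $r^{O(r)}$. At every node, $I=0$ and $I'=1$.

Choose $\xi=r^{-Cr}$ with $C\ge1$ so large that $|a|,|b|\ge\xi$ on the support of $\nu$, and $|\Pi'|,|I''|\le1/\xi$ on $[-r-1,r+1]$. For $t\in\mathbb R^2$, put
$$
\Gamma=\xi^{-12}\big(\Pi(t_1)^2+\Pi(t_2)^2\big),\qquad
\widetilde a=\xi^{-8}I(t_1)+\Gamma,\qquad
\widetilde b=\xi^{-8}I(t_2)-\Gamma.
$$
The conditional logits will be $h_0=-\widetilde a$ and $h_1=-\widetilde b/\xi^2$. With $p=1/3$, equation (2) becomes
$$
F(t):=1-3v=\tanh(\widetilde a/2)-\sigma(-\widetilde b/\xi^2)\in[-2,1].
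$$

**Points where advice matters.** Let $t=n+\xi^8(z+e)$, where $n\in\mathcal B$, $z\in\operatorname{supp}\nu$, and $\|e\|_\infty\le\xi^2$. Taylor's theorem gives $\Gamma\le8\xi^2$ and $\|(\widetilde a,\widetilde b)-z\|_\infty\le10\xi^2$. In particular, $|h_1|\ge1/(2\xi)$. Since $0.46\le\tanh(a/2)/a\le0.5$ for $0<|a|\le1$, large $r$ gives
$$
\tfrac13\le F(t)/\chi(z)\le2.\tag{7}
$$

**Neutral points.** Call $t$ *neutral* if at least one coordinate is at distance at least $\xi^2$ from all nodes, and any other coordinate is within $2\xi^8$ of a node. A coordinate $s$ of the first kind satisfies
$$
|\Pi(s)|\ge\xi^2/2,\qquad |I(s)|\le(2r+1)\Pi(s)^2/\xi^2.
$$
At a neutral point, $\Gamma\ge\xi^{-8}/4$, and both coordinates satisfy $\xi^{-8}|I(t_k)|\le3+(2r+1)\xi^2\Gamma\le\Gamma/2$. Hence $\widetilde a\ge\Gamma/2$, $\widetilde b\le-\Gamma/2$, and
$$
|F(t)|\le e^{-1/\xi}.\tag{8}
$$

**A density near each lattice point.** Let $z\sim\nu$, and let $e$ be independent and uniform on $[-\xi^2,\xi^2]^2$. Define a signed density $\Psi$ by
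$$
\int q\Psi=\mathbb E\big[\chi(z)\,q(\xi^8(z+e))\big].
$$
Its moments through degree $r$ vanish, and $\|\Psi\|_1\le1$. Its negative part has mass at least $1/9$, so its positive part does too.

For $n\in\mathcal B$, set $\mu_n=\Psi/(C_nF(n+\cdot))$ on the support of $\Psi$, where $C_n$ normalizes the integral. By (7), $\mu_n$ is a probability density and $C_n\in[1/2,3]$. Consequently,
$$
F(n+\cdot)\mu_n=\Psi/C_n,\qquad \int F_+(n+\cdot)\,\mu_n\ge\tfrac1{27}.\tag{9}
$$

We next equalize the moments of these densities using neutral points. Let $\upsilon$ be the uniform density on $U=[\xi^2,2\xi^2]^2$. Among polynomials of degree at most $r$, let $p_n$ represent the functional $q\mapsto\int q(\mu_0-\mu_n)$ in $L^2(\upsilon)$.

After rescaling by $\xi^{-2}$, the square is $[1,2]^2$ and both probability densities are supported within $3\xi^6$ of the origin. Norm equivalence bounds the functional's norm by $e^{O(r)}\xi^6$. A second application gives $|p_n|\le e^{O(r)}\xi^6\le1$ on $U$. Thus
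$$
\rho_n=\tfrac12\mu_n+\tfrac12(1+p_n)\upsilon
$$
is a probability density with the same moments as $\rho_0$ through degree $r$. Put $\rho_n=\rho_0$ for $n\notin\mathcal B$, and define
$$
\rho(t)=\sum_{n\in\mathbb Z^2}\rho_n(t-n).
$$
We have $\|\rho\|_\infty=r^{O(r)}$. Every point of its support is either covered by (7) or neutral.

**Smoothing the density and the signal.** Suppose a signed density has total variation at most two, support in a ball of radius $\xi$, and vanishing moments through degree $r$. Taylor's theorem bounds its Fourier transform by
$$
2(\xi\|\omega\|)^r/r!\le2\xi^re^{\|\omega\|}.
$$
By Fourier inversion, its convolution with $\gamma_{m/2}$ is uniformly $O(\xi^r)$. This applies to $\rho_n-\rho_0$ and to $\Psi$.

The periodization of $\rho_0$ has mean one and Fourier coefficients of modulus at most one. After smoothing, it differs from one by at most $\sum_{k\in\mathbb Z^2\setminus\{0\}}e^{-\pi^2m\|k\|^2}$. Summing the other contributions over $\mathcal B$ and using (8) and (9), we obtain
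$$
\|(\rho-1)*\gamma_{m/2}\|_\infty\le e^{-r^2},\qquad\|(\rho F)*\gamma_{m/2}\|_\infty\le e^{-r^2}.
$$
With $\zeta=e^{-r^2/20}$, Lemma A.2 gives, for every fixed $|\varphi|\le1$,
$$
\mathbb E_S\big|\mathbb E_u[\varphi(u)(\rho(Su)-1)]\big|\le\zeta,\qquad
\mathbb E_S\big|\mathbb E_u[\varphi(u)(\rho F)(Su)]\big|\le\zeta.\tag{10}
$$

**Realizing the problem.** Given $S$, draw $u\in\{\pm1\}^m$ with probability proportional to $\rho(Su)$, or uniformly if all these weights vanish. Let $X$ list the monomials of $u$ of degree at most $4r+2$, including the constant.

Draw $Y\sim\operatorname{Ber}(1/3)$ independently. Without advice, the expert predicts zero, which is Bayes optimal and gives $E=Y$. Draw $Z\sim\operatorname{Ber}(\sigma(h_E(Su)))$. The advice is $Y\oplus Z$, and the advised expert repeats it. Its error is $Z$. Write $P_S$ for expectation in this problem.

With probability $1-o(1)$, all entries of $S$ have magnitude at most $r$. The dimension and the $\ell_1$ norms of all three logits are then at most $r^{C_2r}$ for an absolute $C_2\ge1$. Taking
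$$
r=\Big\lfloor\frac{\log d}{C_2\log\log d}\Big\rfloor
$$
and padding with zeros places the problem in $\mathcal M(d,d,2)$.

**Answering the queries.** Let $P_0$ make $u$ uniform and make each of $Y,Z$ a $\operatorname{Ber}(1/3)$ variable independent of $u$. For every function $\psi$ of $u$,
$$
|P_S\psi-\mathbb E_u[\psi(u)\rho(Su)]|\le\|\psi\|_\infty\,|\mathbb E_u\rho(Su)-1|,\tag{11}
$$
where $\mathbb E_u$ still denotes the uniform average.

A query of $(X,Z)$ has the form $\varphi_0(u)+(Z-1/3)\varphi_1(u)$, with $|\varphi_0|\le1$ and $|\varphi_1|\le2$. The conditional mean of $Z-1/3$ is $-F(Su)/3$. A query of $(X,Y)$ reduces to a function of $u$. Equations (10) and (11) therefore give
$$
\mathbb E_S|P_S\varphi-P_0\varphi|\le4\zeta
$$
for every marginal query $\varphi$.

Fix a learner of complexity $T\le e^{r^2/60}$. The oracle answers $P_0\varphi$ whenever this is valid, and $P_S\varphi$ otherwise. For each random seed, the run against $P_0$ determines queries and a policy $\pi$ independent of $S$. By Markov's inequality, the actual run differs with probability at most $4T^2\zeta=o(1)$.

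Writing $\pi(u)$ for the probability of requesting advice, the risk of $\pi$ is $1/3-P_S[\pi F]/3$. By (10) and (11), $\mathbb E_S|P_S[\pi F]|\le3\zeta$. The learner's average risk is thus at least $1/3-o(1)$.

**The value of advice.** The Bayes risk is $1/3-P_SF_+/3$. For each fixed $u$, the vector $Su$ has density $\gamma_m$. Equations (9)–(11) give
$$
\mathbb E_SP_SF_+\ge\int\rho F_+\gamma_m-\zeta
\ge\frac{(2r+1)^2}{54}\cdot\frac{e^{-1.1}}{2\pi r^2}-\zeta\ge0.0039-o(1).
$$
The average regret is at least $0.0013-o(1)$. Removing the matrices with a large entry changes it by $o(1)$. Some problem in $\mathcal M(d,d,2)$ therefore gives expected regret above $10^{-3}$, which proves the theorem. ∎

## B Proof of Proposition 3

The population loss is convex in the stacked weights. The product of the $\ell_1$ balls has $\ell_1$ and Euclidean diameter at most $4NW$. There are at most $2Nd$ coordinates, and each per-record partial derivative lies in $[-1,1]$.

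With coordinatewise error $\tau\le1$, the supplied gradients have Euclidean norm at most $2\sqrt{2Nd}$. For diameter $D$ and gradient bound $G$, projected gradient descent with step size $D/(G\sqrt n)$ has average linear regret at most $DG/\sqrt n$ (Zinkevich, 2003). By convexity, the average of $n$ iterates has surrogate excess at most
$$
4NW\big(2\sqrt{2Nd/n}+\tau\big).\tag{12}
$$
The true weights are feasible and attain the unrestricted infimum, because cross-entropy is proper. For $n\ge512N^5dW^2/\varepsilon^4$ and $\tau\le\varepsilon^2/(8N^2W)$, expression (12) is at most $\varepsilon^2/N$. Theorem 1 gives the first claim.

If one of $K$ sources is acquired uniformly, multiplying its terms by $K$ gives an unbiased gradient. Its coordinates remain in $[-1,1]$ because $K\le N$. Thus (12) holds in expectation with $\tau=0$, and Jensen's inequality gives the second claim. ∎

## C A Marginal Learner

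### C.1 A polynomial that detects residual error

**Lemma C.1.** *Let $W\ge1$, $0<\varepsilon\le1/2$, $L\ge\max\{3,\log(W/\varepsilon)\}$, and $\lambda=\log(L/\varepsilon)$. Let $\alpha,\beta\ge0$ sum to one, and let $\theta\in(0,1)$ be at distance at least $e^{-L^5}$ from $0,\alpha,\beta,1$. Put*
$$
f(a,b)=\alpha\sigma(a)+\beta\sigma(b)-\theta.
$$
*Some polynomial $Q$ of degree $O(L\lambda^2)$ and coefficient norm $\exp(O(L^2\lambda^2))$ satisfies $fQ\ge|f|-\varepsilon$ on $[-W,W]^2$.*

*Proof.* For a large absolute constant $\Lambda$, set
$$
J=\lceil\Lambda^2L\lambda\rceil,\qquad n=\lceil\Lambda^3L\lambda^2\rceil,\qquad\eta=\varepsilon^2/8,\qquad\delta=(2n+1)2^{-n}.
$$
We have $1\le\lambda\le2L$, $24J\le n$, $2^{-J}<\eta$, and $2^J\ge W+L^5$.

**Approximating the sigmoid.** The Padé polynomial
$$
P_n(t)=\sum_{j=0}^n\frac{(2n-j)!\,n!}{(2n)!\,j!\,(n-j)!}\,t^j
$$
satisfies the classical identity, obtained by repeated integration by parts,
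$$
e^tP_n(-t)-P_n(t)=\frac{(-1)^nt^{2n+1}}{(2n)!}\int_0^1u^n(1-u)^ne^{ut}\,du.
$$
Put $q(t)=P_n(t)+P_n(-t)$ and $\kappa=n!/(2n)!$. Divide the identity by $1+e^t$. The ratio $e^{ut}/(1+e^t)$ is at most $e^{-(1-u)t}$ for $t>0$ and at most $e^{-u|t|}$ for $t<0$. Therefore
$$
|\sigma(t)q(t)-P_n(t)|\le\kappa|t|^n\le\delta e^{|t|/2},
$$
where the last step uses $|t|^n\le2^nn!\,e^{|t|/2}$ and $\binom{2n}n\ge4^n/(2n+1)$.

The $j$th coefficient of $P_n$ is at most $2^{-j}/j!$, and its quadratic coefficient is at least $1/12$. Hence $2(1+t^2/12)\le q(t)\le2e^{|t|/2}$. Define
$$
h(t)=\delta q(t)^2+\delta^{-1}\kappa^2t^{2n},\qquad
P=\alpha P_n(a)q(b)+\beta P_n(b)q(a)-\theta q(a)q(b).
$$
The preceding bounds and the arithmetic–geometric mean inequality give
$$
|P-fq(a)q(b)|\le h(a)+h(b),\qquad h(t)\le5\delta e^{|t|}.\tag{13}
$$
The polynomial $h$ is even, has nonnegative coefficients, and satisfies $h(1)\ge\frac76h(0)$. Thus, for $t\ge1$,
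$$
h(6t)\ge36(h(t)-h(0))>5h(t).\tag{14}
$$

**Treating the asymptotes.** For $e\in\{0,1\}$, let $c_e$ solve $\alpha\sigma(c_e)+\beta e=\theta$, and let $c_e'$ solve $\beta\sigma(c_e')+\alpha e=\theta$, when solutions exist.

| Line | Exists when | Sign of $f$ on the line |
|---|---|---|
| $a=c_0$ | $\theta<\alpha$ | $f\ge0$ |
| $a=c_1$ | $\theta>\beta$ | $f\le0$ |
| $b=c_0'$ | $\theta<\beta$ | $f\ge0$ |
| $b=c_1'$ | $\theta>\alpha$ | $f\le0$ |

Exactly two rows apply. Write $\ell_1,\ell_2$ for their forms $a-c_e$ or $b-c_e'$. The assumption on $\theta$ bounds their offsets by $L^5$.

Define an affine function $A$ as follows. If $\theta<\min(\alpha,\beta)$, take $A=1$. If $\theta>\max(\alpha,\beta)$, take $A=-1$. Otherwise assume by symmetry that $\beta<\theta<\alpha$. If $c_0-c_1>\varepsilon$, take the affine function of $a$ with $A(c_0)=1$ and $A(c_1)=-1$. If $c_0-c_1\le\varepsilon$, take $A=0$. In this last case, $|f|\le\beta\le\varepsilon/4$ on both lines.

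The slope of $A$ is at most $2/\varepsilon$, and $f$ is $1/4$-Lipschitz in each coordinate. Consequently,
$$
fA\ge|f|-\varepsilon/2\qquad\text{when }\min_k|\ell_k|<\eta.\tag{15}
$$

**Correcting the approximation error.** For $k\in\{0,-J\}$, define
$$
B_k(t)=\prod_{j=k}^J(t+2^j)^2,\qquad D_k(t)=B_k(t)+B_k(-t),\qquad H_k=B_k/D_k.
$$
The denominator is positive and even, with nonnegative coefficients. For $2^k\le t\le2^J$, each factor of $B_k(-t)/B_k(t)$ is at most one, and one factor is at most $1/9$. Thus $H_k\in[0,1]$ is within $1/10$ of $\mathbf 1\{t>0\}$ when $2^k\le|t|\le2^J$.

Let $s_e(a)=2H_{-J}(a-c_e)-1$ if $c_e$ exists. Otherwise let $s_e$ be the constant sign of $\alpha\sigma(a)+\beta e-\theta$. Put
$$
S_b=H_0(b)s_1(a)+(1-H_0(b))s_0(a),
$$
and define $S_a$ symmetrically. Both take values in $[-1,1]$. Set
$$
R=P+4h(a)S_a+4h(b)S_b.
$$

Consider a point of the box outside the two *strips* $|\ell_k|<2^{-J}$. Call a coordinate $t\in\{a,b\}$ *good* if $|t|\ge1$ and $|f|>e^{-|t|}$. Replacing its sigmoid by $\mathbf 1\{t>0\}$ then preserves the sign of $f$. Hence
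$$
fS_t\ge(0.9\cdot0.8-0.1)|f|\ge|f|/2.
$$
A coordinate that is not good satisfies $|f|\le e^{1-|t|}$. By (13),
$$
fR\ge4f^2+|f|\Big(\sum_{t\text{ good}}h(t)-5\sum_{t\text{ not good}}h(t)\Big).
$$
Put $\varrho=\max(|a|,|b|)$. If the expression in parentheses is negative, some coordinate $t$ that is not good has $h(\varrho)\le5h(t)$. In that case, (14) gives
$$
\varrho\le6(1+|t|),\qquad fR\ge4f^2-140\,e^{-|t|}h(t).\tag{16}
$$
Otherwise $fR\ge4f^2$.

**Clearing denominators.** Define the nonnegative polynomial
$$
\Omega=\frac{D_0(a)D_0(b)}{D_0(0)^2}\prod_{k=1}^2\Big(\frac{\ell_k}{\eta}\Big)^{2J}\frac{D_{-J}(\ell_k)}{D_{-J}(\eta)}.
$$
Then $\Omega R$ is a polynomial of degree $O(n)$. We have $D_0(t)/D_0(0)\le(1+|t|)^{2J+2}$, and the $k$th factor of the product is at most $\max(1,|\ell_k|/\eta)^{6J+2}$. Therefore
$$
\Omega\le\big((1+\varrho+L^5)/\eta\big)^{24J}.
$$

The function $(1+t)^{24J}e^{-t}h(t)$ is nonincreasing for $t\ge3n$. By (13), its supremum on $t\ge0$ is at most $5\delta(4n)^{24J}$. Outside the strips, (16) now gives
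$$
\Omega fR\ge4\Omega f^2-700\,\delta\,(32nL^5/\eta)^{24J}\ge4\Omega f^2-\varepsilon^2/4.\tag{17}
$$
The last inequality holds for large $\Lambda$ because $24J\log(32nL^5/\eta)=O(n\log\Lambda/\Lambda)$.

On a strip, the corresponding factor of $\Omega$ is at most $(2^{-J}/\eta)^{2J}$. The other factors and $|R|$ are at most $e^{O(nL)}$ on the box. Since $J^2\ge\Lambda nL/2$,
$$
|\Omega R|\le2^{-2J^2}e^{O(nL)}\le\varepsilon^2/4.\tag{18}
$$

**Combining the regions.** Take $Q=A+\Omega R/\varepsilon$. If $\min_k|\ell_k|<\eta$, the claim follows from (15), (17), and (18). Otherwise $\Omega\ge\max_k(\ell_k/\eta)^2\ge1$, so $|A|\le2\sqrt\Omega$. Equation (17) gives
$$
fQ-|f|\ge\frac{4\Omega f^2}{\varepsilon}-3\sqrt\Omega\,|f|-\frac\varepsilon4\ge-\frac{9\varepsilon}{16}-\frac\varepsilon4\ge-\varepsilon.
$$
Finally, $Q$ has degree $O(n)$ and is bounded by $e^{O(nL)}$ on $[-1,1]^2$. Norm equivalence gives its coefficient bound. ∎

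### C.2 Proof of Theorem 4

Increasing $L$ to an absolute constant if necessary changes only $C$. Apply Lemma C.1 with accuracy $\varepsilon'=\varepsilon/(2N)$ and $\lambda=\log(L/\varepsilon')$. Substituting the two true logits turns its polynomial into a polynomial in $x$ of degree at most $D=O(L\lambda^2)$ and coefficient norm at most $H=\exp(O(L^2\lambda^2))$, with $H\ge1$. These polynomials are used only in the analysis.

Set $\gamma=1/\lceil7H/\varepsilon'\rceil$ and $\tau=\gamma^3/6$. Since $\lambda\le2L$, sufficiently large $L$ gives $\gamma/2\ge e^{-L^5}$.

**Learning the reference.** Run the procedure of Appendix B on the reference term alone, to excess $2\gamma^2$. It uses only queries of $(X,E)$ and has complexity polynomial in $d,W,1/\gamma$. Pinsker's inequality gives $\mathbb E|\widehat p-p|\le\gamma$.

**Fitting an action.** Fix $i\ne i_0$ and initialize $\widehat v=0$. Round $\widehat p(x)$ to the nearest multiple $\beta$ of $\gamma$. Let $\theta$ be the midpoint of the length-$\gamma$ grid interval in $[0,1]$ containing $\widehat v(x)$. The pairs $(\beta,\theta)$ partition the inputs into at most $2/\gamma^2$ cells. Each $\theta$ is at distance at least $\gamma/2$ from $0,\beta,1-\beta,1$.

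For every product $\varphi$ of a cell indicator and a monomial of degree at most $D$, query $\mathbb E[(Z_i-\widehat v(X))\varphi(X)]$ within $\tau$. If an answer exceeds $2\tau$ in magnitude, add $\tau\varphi$ to $\widehat v$ with that answer's sign, clip to $[0,1]$, and recompute the cells. Otherwise stop.

The true correlation at an update has the same sign as the answer and magnitude at least $\tau$. Each update therefore lowers $\mathbb E(v_i-\widehat v)^2$ by at least $\tau^2$. The procedure stops after at most $\tau^{-2}$ updates. Every final correlation has magnitude at most $3\tau=\gamma^3/2$.

**Controlling the final error.** On each final cell, take $f$ and $Q$ from Lemma C.1 with that cell's $(\beta,\theta)$, evaluated at the true logits. By (1),
$$
\mathbb E|f-(v_i-\widehat v)|\le\mathbb E|p-\widehat p|+2\gamma\le3\gamma.
$$
Summing the stopping condition over cells and monomials gives $|\mathbb E[(v_i-\widehat v)Q]|\le\gamma H$. Since $|Q|\le H$,
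$$
\mathbb E|v_i-\widehat v|\le3\gamma+\varepsilon'+\mathbb E[fQ]\le3\gamma+\varepsilon'+4\gamma H\le2\varepsilon'.
$$
Repeat this for every nonreference action and put $\widehat v_{i_0}=\widehat p$. The total estimation error is at most $2N\varepsilon'=\varepsilon$.

The policy minimizes estimated error plus fee. Whenever it differs from a Bayes action, its excess cost is at most the sum of those two actions' estimation errors. Its regret is therefore at most $\varepsilon$.

There are at most $(d+1)^D$ monomials, and $\widehat v$ can be evaluated by replaying its updates. The number of queries, the inverse tolerance, and the running time are all $\exp(O(L^2\lambda^2))$. ∎

**Shared conditional rates.** If both conditional rates are constant in $x$, then $f$ is constant on every cell. The preceding proof applies with $Q=\operatorname{sign}f$, $D=0$, and $H=1$. The resulting complexity is polynomial in $d,W,N$, and $1/\varepsilon$.
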